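\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SI}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Asymptotic control theory for an inhomogeneous closed string}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
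We consider a closed string whose impedance is smooth, positive, nonconstant, and symmetric about the point where a bounded load is applied. For large $R$, the minimum time needed to bring it from rest to a state with zero mean displacement and amplitude $R$ (measured by the sup norm of velocity and slope) lies between $cR^{4/5}$ and $CR\sqrt{\log R}$. Both orders are attained, the second on states built from Besicovitch sets. The linear law known for the homogeneous string therefore fails for all these strings. We also find the limit of the scaled reachable sets, which is governed by the energy instead of the amplitude. It gives the exact asymptotics of the minimum time for large multiples of any fixed profile with modulus of continuity $o(|\log r|^{-1/2})$. Here $o$ cannot be replaced by $O$, and for a Baire generic continuous profile the time is not even $O(R)$.

\medskip\noindent
\textsc{Keywords}: minimum time, reachable sets, string control, Besicovitch sets, wave packets

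\medskip\noindent
\textsc{MSC 2010:} 93B03, 93B07, 42B25.
\end{abstract}

\section{Introduction}

The subject of this paper is the minimum time problem for the equation
\begin{equation}\label{eq:string}
 m(x)h_{tt}-(m(x)h_x)_x=u(t)\delta(x),\qquad |u|\le1,
\end{equation}
on the circle $\SI=\R/2\pi\Z$. The displacement $h$ is even in $x$. The impedance $m\in C^\infty(\SI)$ is positive and even, with $m(0)=1$. Any closed string whose density is smooth, positive and symmetric about the loaded point takes this form in the travel time coordinate, after a choice of units.

As in Lokutsievskiy and Ovseevich~\cite{LO}, but with the opposite sign of $F$, we describe a state by the pair
\[
 F=\sqrt m\,(h_t-h_x),\qquad f=\frac1{2\pi}\int_0^{2\pi}mh\D x .
\]
The even and odd parts of the profile $F$ give the velocity and the slope. We call $\|F\|_\infty$ the amplitude; the energy is $\frac12\|F\|_2^2$. With $\varkappa=m'/(2m)$, equation~\eqref{eq:string} becomes
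\begin{equation}\label{eq:system}
 \dot F=\mathcal AF+u\delta,\qquad
 \dot f=\frac1{2\pi}\int_0^{2\pi}\sqrt m\,F\D x,\qquad
 (\mathcal AF)(x)=-F_x(x)+\varkappa(x)F(-x).
\end{equation}
Let $D(T)$ be the set of states reachable from $(0,0)$ in time $T$. We want to know the size of
\[
 T(F,f)=\inf\{T\ge0:(F,f)\in D(T)\}
\]
for large states.

\subsection{General strategy}

Asymptotic control theory rescales the reachable sets by $C(T)(F,f)=(F/T,f/T^2)$, finds the limit $D_\infty$ of $C(T)D(T)$, and reads the minimum time off $D_\infty$. Fedorov and Ovseevich developed this method for finitely many oscillators~\cite{FO1} and for the damping of the homogeneous string~\cite{FO2}. For $m\equiv1$ the program was completed in~\cite{LO}, where $T(F,f)$ is found up to a factor $1+o(1)$, uniformly as the state tends to infinity. In particular,
\begin{equation}\label{eq:linear}
 T(F,f)\asymp\|F\|_\infty+|f|^{1/2}\qquad\text{for large states, if }m\equiv1.
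\end{equation}
The authors of~\cite{LO} ask how far the method extends, and whether its success there is a fortunate accident. We answer this question, as regards the reach time, for the strings~\eqref{eq:string}.

If $m$ is not constant, the eigenfrequencies are $n+\gamma/n+\dots$ with $\gamma>0$. The correction does not change the space of reachable states. During a long time $T$, however, a wave packet of frequency $n$ lags behind the characteristics by about $\gamma T/n^2$, so different packets occupy tubes of different directions in space-time. This has two opposite effects on the adjoint waves, whose $L_1$ norms form the support function of $D(T)$. Packets that start together can spread, which increases the $L_1$ norm. Packets that start apart can overlap nearly all the time, as in a Besicovitch set, which decreases it.

The first effect is classical: the growth of local norms of trigonometric sums with such frequencies was studied by Meyer~\cite{Meyer}, and we claim no novelty for the exponent $1/4$ in Proposition~\ref{prop:fast}. To exhibit the second effect we use Fefferman's idea of placing packets on a Besicovitch set~\cite{Fef}, with a variant of Keich's construction~\cite{Keich}.

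The main work is to prove that this example is the worst possible. The $L_1$ inequalities of Ingham and Nazarov (see~\cite{JKSW}) bound coefficients of a sum on a fixed interval and do not give this. C\'ordoba's estimate~\cite{Cor} controls the overlap of tubes, but not the cancellation between overlapping waves. We control the cancellation by a functional that is almost monotone in the width of the packets. This follows the spirit of the Bellman function method of harmonic analysis~\cite{NT}, and of the scale-by-scale study of square functions in~\cite{GMW}.

\subsection{Outline}

\emph{From now on $m$ is not constant.} The letters $c,C$ denote positive constants depending only on $m$, unless indicated otherwise, and $\asymp$ is a two-sided estimate with such constants. Our first main result, Theorem~\ref{thm:time}, shows that for large $R$
\[
 \inf_{\|F\|_\infty=R}T(F,0)\asymp R^{4/5},\qquad
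 \sup_{\|F\|_\infty=R}T(F,0)\asymp R\sqrt{\log R}.
\]
Thus each half of~\eqref{eq:linear} singles out the homogeneous string among the strings~\eqref{eq:string}. The second, Theorem~\ref{thm:limit}, shows what remains of the method. The limit set defines a function $\T(F,f)\asymp\|F\|_2+|f|^{1/2}$, and $T(RF,R^2f)/R\to\T(F,f)$ whenever the fixed profile $F$ has modulus of continuity $o(|\log r|^{-1/2})$. This modulus is sharp. Our controls are open-loop; we do not construct a feedback.

\begin{enumerate}
\item Section~\ref{sec:support} expresses the support function of $D(T)$ through a dispersive group on the circle.
\item Section~\ref{sec:examples} contains the two extremal examples and an estimate for low frequencies.
\item Section~\ref{sec:bands} separates the dyadic frequency bands, and Section~\ref{sec:packets} treats a single band.
\item Section~\ref{sec:lower} combines these results into the sharp lower estimate of the support function.
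\item Section~\ref{sec:time} deduces Theorem~\ref{thm:time}. Sections~\ref{sec:limitset} and~\ref{sec:approx} describe $D_\infty$ and prove Theorem~\ref{thm:limit}.
\end{enumerate}

\section{Support function of the reachable sets}\label{sec:support}

Let $\varphi_n$ be the even eigenfunctions of $-(m\varphi')'=\lambda^2m\varphi$, with $\varphi_n(0)=1$ and $0=\lambda_0<\lambda_1<\dots$. Put
\[
 e_0=\sqrt m,\qquad e_{\pm n}=\sqrt m\,(\varphi_n\mp i\varphi_n'/\lambda_n),\qquad\lambda_{-n}=-\lambda_n\qquad(n\ge1).
\]
These functions form an orthogonal eigenbasis of the skew-adjoint operator $\mathcal A$ in $L_2(\SI)$, with $\mathcal Ae_n=-i\lambda_ne_n$ and $e_n(0)=1$. The functions $\sqrt m\,\varphi_n$ solve the Neumann problem on $[0,\pi]$ with the smooth potential $\varkappa'+\varkappa^2$. By the classical Sturm--Liouville asymptotics~\cite[Ch.~1]{Mar}, $\lambda_n-n$ has a full asymptotic expansion in powers of $1/n$, and as $n\to+\infty$
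\begin{equation}\label{eq:SL}
 \lambda_n=n+\frac\gamma n+O(n^{-2}),\qquad
 e_n(x)=e^{inx}+\frac{\alpha_+(x)e^{inx}+\alpha_-(x)e^{-inx}}n+O(n^{-2})
\end{equation}
uniformly in $x$. Here $\alpha_\pm$ are bounded functions, and $\gamma=\frac1{4\pi}\int_0^{2\pi}\varkappa^2\D x>0$. Summing the expansion by Borel's lemma and interpolating the rapidly decreasing remainder, we get a smooth odd real function $\omega$ on $\R$ with
\[
 \omega(n)=\lambda_n-n,\qquad
 \big(\omega(\xi)-\gamma/\xi\big)^{(j)}=O(|\xi|^{-2-j})\quad\text{as }|\xi|\to\infty,\ j\ge0.
\]
Fix a power of two $N_0\ge8$ such that, for $|\xi|\ge N_0/8$, the functions $\omega,\omega',\omega''$ are within a factor $2$ of $\gamma/\xi$ and its derivatives. Let $\Omega$ be the Fourier multiplier with symbol $\omega$, on $\SI$ or on $\R$, and put
\[
 [\Phi]_T=\frac1T\int_0^T\|e^{it\Omega}\Phi\|_1\D t .
\]

The letter $N$ runs over powers of two. Let $\Delta_N$ be multipliers with symbols $\chi(\xi/N)$, where $\chi$ is smooth, real, even, supported in $\frac12\le|\xi|\le2$, and $\sum_N\chi(\xi/N)^2=1$ for $\xi\ne0$. Let $\Delta_N^+$ be the part of $\Delta_N$ with $\xi>0$. The inequality $\|g\|_1^2\le C\|\hat g\|_2\|\hat g'\|_2$, applied to the convolution kernel, gives
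\begin{equation}\label{eq:block}
 \|\Delta_N(e^{it\Omega}-I)\|_{L_1\to L_1}\le C\min\{|t|/N,\ (|t|/N)^{1/2}\},\qquad N\ge1,
\end{equation}
on $\R$, and by periodization on $\SI$.

To a real trigonometric polynomial $\Phi=\sum c_ne^{inx}$ we attach
\[
 J\Phi=\sum c_ne_n,\qquad\Psi(s)=\sum c_ne^{i\lambda_ns}.
\]

\begin{lemma}\label{lm:J}
The map $J$ extends to an automorphism of $L_1(\SI)$ and of $L_2(\SI)$, and $J^*-I$ maps $L_2$ into the Sobolev space $H^1$. For $T\ge4\pi$ we have $\frac1T\int_0^T|\Psi|\D s\asymp[\Phi]_T$.
\end{lemma}

\begin{proof}
On $L_2$ the map $J$ is invertible, since $\|e_n\|_2\asymp1$. By~\eqref{eq:SL} and $|c_n|\le\|\Phi\|_1$, the map $J-I$ is compact from $L_1$ to $L_2$. So the kernel of $J$ in $L_1$ lies in $L_2$ and is trivial, and the Fredholm alternative applies. The claim about $J^*-I$ also follows from~\eqref{eq:SL}.

Next, $e^{i\lambda_ns}=e^{ins}(1+i\gamma s/n)+O(n^{-2})$ on $[0,4\pi]$, so $\Phi\mapsto\Psi-\Phi$ is compact from $L_1(\SI)$ to $L_2(0,4\pi)$. If $\Psi=0$ on $(0,4\pi)$, then $\Phi\in L_2$. Hence $\Phi=0$ by the Ingham--Haraux theorem~\cite{Har}: exponentials with distinct frequencies and asymptotic gap $1$ form a Riesz sequence on every interval longer than $2\pi$. An injective compact perturbation of an isomorphic embedding is an isomorphic embedding, so $\int_0^{4\pi}|\Psi|\asymp\|\Phi\|_1$. Replacing $c_n$ by $c_ne^{i\lambda_nt}$ gives $\int_t^{t+4\pi}|\Psi|\asymp\|e^{it\Omega}\Phi\|_1$. By~\eqref{eq:block}, the last norm changes by a bounded factor on intervals of length $4\pi$. Cover $[0,T]$ by such intervals, contained in $[0,T]$, with multiplicity at most two.
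\end{proof}

Throughout we write $G=J^*F$, so that $\|G\|_\infty\asymp\|F\|_\infty$ and $\|G\|_2\asymp\|F\|_2$. We use the pairing
\[
 \langle(F,f),(\Phi,\phi)\rangle=\int_0^{2\pi}G\Phi\D x+2\pi f\phi .
\]
System~\eqref{eq:system} says that $\frac{d}{dt}\int Fe_n=i\lambda_n\int Fe_n+u$ and $2\pi\dot f=\int Fe_0$. Therefore the state reached at time $T$ satisfies
\begin{equation}\label{eq:duality}
 \langle C(T)(F,f),(\Phi,\phi)\rangle=\frac1T\int_0^Tu(T-s)\big(\Psi(s)+\phi s/T\big)\D s .
\end{equation}
By Lemma~\ref{lm:J}, $D(T)$ is a convex, symmetric, weak$^*$ compact subset of $L_\infty(\SI)\times\R$. It increases with $T$, since one can wait at rest. The support function of $C(T)D(T)$ is
\begin{equation}\label{eq:support}
 s_T(\Phi,\phi)=\frac1T\int_0^T|\Psi(s)+\phi s/T|\D s .
\end{equation}
Let $\mu_T$ be the Minkowski function of $C(T)D(T)$. In other words, $\mu_T(F,f)$ is the least sup norm of a control with scaled end point $(F,f)$. Put $\mu_T^0(F)=\inf_f\mu_T(F,f)$. By the separation theorem and Lemma~\ref{lm:J},
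\begin{equation}\label{eq:mu0}
 \mu_T^0(F)\asymp\sup_{\Phi\ne0}\frac1{[\Phi]_T}\int_0^{2\pi}G\Phi\D x,\qquad T\ge4\pi.
\end{equation}
In what follows $T$ is always larger than a constant depending on $m$.

\section{Fast and slow directions}\label{sec:examples}

Fix a nonzero function $\vartheta\in C_c^\infty(1,2)$ with $\vartheta\ge0$.

\begin{proposition}\label{prop:fast}
The supremum of $[\Phi]_T/\|\Phi\|_1$ over nonzero real trigonometric polynomials is $\asymp T^{1/4}$.
\end{proposition}

\begin{proof}
Let $0\le t\le T$. The kernel of $\sum_{N\le\sqrt T}\Delta_N^2(e^{it\Omega}-I)$ has $O(\sqrt T)$ nonzero Fourier coefficients, all bounded. So its norms in $L_2(\SI)$ and $L_1(\SI)$ are $O(T^{1/4})$. The remaining blocks contribute $O(T^{1/4})$ by~\eqref{eq:block}.

Conversely, take $\Phi=\sum_n\vartheta(n/\sqrt T)\cos nx$. Then $\|\Phi\|_1\le C$ and $\|\Phi\|_2^2\asymp\sqrt T$. For $T/2\le t\le T$ we have $t\omega''\asymp T^{-1/2}$ on $[\sqrt T,2\sqrt T]$. Van der Corput's second derivative test and summation by parts give $\|e^{it\Omega}\Phi\|_\infty\le CT^{1/4}$. Since the $L_2$ norm is conserved, $\|e^{it\Omega}\Phi\|_1\ge cT^{1/4}$.
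\end{proof}

\begin{proposition}\label{prop:slow}
There are real trigonometric polynomials $\Phi_T$ with frequencies $|n|\asymp\sqrt T$ such that
\[
 \|\Phi_T\|_\infty\le C,\qquad\|\Phi_T\|_2\ge c,\qquad[\Phi_T]_T\le C(\log T)^{-1/2}.
\]
\end{proposition}

\begin{proof}
Put $l=\lfloor\frac14\log_2T\rfloor$, $K=2^l$, and $t_i=(l+1-i)/l$ for $1\le i\le l$. For $b\in\{0,1\}^l$ define
\[
 x_b=\sum_ib_i2^{-i},\qquad\nu_b=3-\sum_ib_i2^{-i}/t_i .
\]
The points $x_b$ are $1/K$-separated, and $1\le\nu_b\le3$ because $1/t_i\le i$. Let $I_b(\tau)$ be the interval of length $1/K$ centered at
\[
 x_b+\tau\nu_b=3\tau+\sum_ib_i2^{-i}(1-\tau/t_i).
\]
Suppose $t_i-1/l<\tau\le t_i$, and put $r=lt_i$. For $0\le j<r$ we have $|1-\tau/t_{i+j}|\le(j+1)/(r-j)\le(j+1)^2/r$. Once $b_1,\dots,b_{i-1}$ are fixed, the centers therefore lie in an interval of length $12\cdot2^{-i}/r$. Hence the union of the $I_b(\tau)$ has measure at most $6/r+2^{-r}\le7/(l\tau)$. By Cauchy--Schwarz,
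\begin{equation}\label{eq:besicovitch}
 \int_\R\Big(\sum_b\one_{I_b(\tau)}\Big)^{1/2}\D x\le\Big(\frac7{l\tau}\Big)^{1/2},\qquad0<\tau\le1.
\end{equation}

Choose real numbers $n_b\asymp\sqrt T$ with $-T\omega'(n_b)=\nu_b$, and put
\[
 w_b(x)=\frac1K\sum_n\vartheta\Big(\frac{n-n_b}K\Big)\cos n(x-x_b),\qquad\|w_b\|_2^2\asymp1/K.
\]
On the frequencies involved, $TK^2|\omega''|\le C$. Poisson summation and two integrations by parts give
\[
 |e^{i\tau T\Omega}w_b(x)|\le C\sum_{j\in\Z}\big(1+K|x-x_b-\tau\nu_b+2\pi j|\big)^{-2},\qquad0\le\tau\le1.
\]
Let $\Phi=\sum_b\pm w_b$ with independent random signs. Then $\|\Phi\|_\infty\le C$ always, and $\mathbb E\|\Phi\|_2^2\ge c$. So $\|\Phi\|_2$ is bounded below with probability bounded below. Majorize the tails above by a summable combination of translates of $\one_{I_b(\tau)}$, with the same translations for all $b$. The triangle inequality in $\ell_2$ and~\eqref{eq:besicovitch} yield
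\[
 \mathbb E\|e^{i\tau T\Omega}\Phi\|_1\le\Big\|\Big(\sum_b|e^{i\tau T\Omega}w_b|^2\Big)^{1/2}\Big\|_1\le C(l\tau)^{-1/2}.
\]
Thus $\mathbb E[\Phi]_T\le Cl^{-1/2}$, and Markov's inequality provides suitable signs.
\end{proof}

Low frequencies behave more simply, as Zygmund's $L_4$ argument~\cite{Zyg} shows.

\begin{lemma}\label{lm:low}
If a real trigonometric polynomial $\Phi$ has degree at most $T^{1/3}$, then $\|\Phi\|_2\le C[\Phi]_T$.
\end{lemma}

\begin{proof}
Let $\Phi_+$ be the part of $\Phi$ with $n\ge N_0$. The $j$th Fourier coefficient of $(e^{it\Omega}\Phi_+)^2$ is a sum of the terms $c_nc_{j-n}e^{it(\omega(n)+\omega(j-n))}$. Since $\omega''\ge c/T$ on $[N_0,T^{1/3}]$, the exponents with $n\ge j/2$ are $c/T$-separated. The mean square of this sum over $[0,T]$ is then at most $C\sum_n|c_nc_{j-n}|^2$. Adding the conjugate part and the finitely many remaining modes, we get $\frac1T\int_0^T\|e^{it\Omega}\Phi\|_4^4\D t\le C\|\Phi\|_2^4$. By H\"older's inequality, $\|\Phi\|_2^2\le C[\Phi]_T^{2/3}\|\Phi\|_2^{4/3}$.
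\end{proof}

\section{Separation of the frequency bands}\label{sec:bands}

The next three sections show that Proposition~\ref{prop:slow} cannot be improved. We work on the line, and return to the circle at the end of Section~\ref{sec:lower}.

Let $M$ be the maximal operator over axis-parallel rectangles in $\R^2$. Besides the usual Littlewood--Paley inequality in $L_q$, $1<q<\infty$, we use three known facts.
\begin{enumerate}
\item[(a)] $M$ is bounded on $L_q(\ell_r)$ for $1<q,r<\infty$ (apply~\cite{FS1} in each variable).
\item[(b)] If a Schwartz function $g$ on $\R^2$ has spectrum in a fixed ball, then $|g(z')|\le C(1+|z-z'|)^4(M|g|^{1/2}(z))^2$ for all $z,z'$~\cite{Pee}.
\item[(c)] Let $w$ be a Muckenhoupt $A_5$ weight on $\R$, and let finitely many Schwartz functions $g_N$ have spectra in $|\xi|\asymp N$. Then $\int|\sum g_N|^2w\le C\sum\int|g_N|^2w$, where $C$ depends on $w$ only through its $A_5$ constant. This follows from the Littlewood--Paley description of weighted Hardy spaces~\cite{Bui}.
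\end{enumerate}

\begin{lemma}\label{lm:bands}
Let $g(t,x)$ be a real Schwartz function whose Fourier transform has compact support in $\{A^{-1}\le|\tau\xi|\le A\}$. With $\Delta_N^+$ acting in $x$,
\[
 \Big\|\Big(\sum_N|\Delta_N^+g|^2\Big)^{1/2}\Big\|_{L_1(\R^2)}\le C_A\|g\|_{L_1(\R^2)}.
\]
\end{lemma}

\begin{proof}
We include $g$ in an analytic family and apply the Schwarz lemma, a device borrowed from Shneiberg~\cite{Shn}. Constants may depend on $A$.

\emph{Step 1: a weight.} Put $g_N=\Delta_Ng$ and $S_0=(\sum g_N^2)^{1/2}$. Let $\Pi_N$ be the product of $\Delta_N$ and a smooth even cutoff to $|\tau|\asymp1/N$ that equals $1$ on the spectrum of $g_N$. Then $g_N=\Pi_Ng$ and $g=\sum\Pi_Ng_N$. Let $\mathcal Q_N$ be the grid of dyadic rectangles with $t$-side $N$ and $x$-side $1/N$. For $Q\in\mathcal Q_N$, let $d_Q$ be the distance to $Q$ measured in units of its sides, and put
\[
 c_Q=\sum_{N'=N/2,\,N,\,2N}\sup\,(1+d_Q)^{-4}|g_{N'}|,\qquad S=\Big(\sum_Qc_Q^2\one_Q\Big)^{1/2}.
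\]
We have $|\Delta_N^+g|\le Cc_Q$ on $Q$, and $\|S\|_1\le C\|S_0\|_1$ by (a) and (b). So we may assume $\|S_0\|_1=1$ and $\|g\|_1\le1$, and must show $\|g\|_1\ge c$.

Use the Rubio de Francia iteration $W^{1/2}=\sum_{j\ge0}(2\|M\|_{L_2\to L_2})^{-j}M^j\big((S+|g|)^{1/2}\big)$. It gives
\[
 W\ge S+|g|,\qquad\|W\|_1\le C,\qquad M(W^{1/2})\le CW^{1/2}.
\]
Let $W_Q$ be the essential infimum of $W$ on $Q$, and $W_N=\sum_{Q\in\mathcal Q_N}W_Q\one_Q$. The last inequality has three consequences. First, the mean of $W^{1/2}$ over $Q$ is at most $CW_Q^{1/2}$, so $W\le CW_Q$ on a set $E_Q\subset Q$ of at least half the measure. Second, for $Q\in\mathcal Q_N$ and $N'=N/2,N,2N$, both $W_{N'}/W_Q$ and its inverse are at most $C(1+d_Q)^4$. Third, $W^{1/2}$ is an $A_1$ weight in each variable, so the weights $W^{-\beta}$, $0\le\beta\le2$, are uniformly $A_5$ in each variable. The first consequence implies
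\begin{equation}\label{eq:cQ}
 \sum_Qc_Q^2|Q|/W_Q\le C\int S^2/W\le C.
\end{equation}

\emph{Step 2: a bilinear estimate.} Let $p_N,q_N$ be finite families of Schwartz functions with spectra in that of $\Pi_N$, and let $0\le\beta\le2$. Then
\begin{equation}\label{eq:bilinear}
 \int\Big|\sum p_N\Big|^2\Big|\sum q_N\Big|^2W^{-\beta}\le C\int\Big(\sum|p_N|^2\Big)\Big(\sum|q_N|^2\Big)W^{-\beta}.
\end{equation}
Indeed, the products $p_Nq_{N'}$ with $N\asymp N'$ are handled by Cauchy--Schwarz. If $N'/N$ exceeds a large constant, the product has spectrum in $|\xi|\asymp N'$, $|\tau|\asymp1/N$. Apply (c) in $x$ to the sum over $N'$, and then in $t$ to the sum over $N$. The case of large $N/N'$ is symmetric.

\emph{Step 3: a bound on each rectangle.} For $0<\eps<1/8$ put $\Sigma^2=\sum_Qc_Q^2W_Q^{2\eps-2}\one_Q$. We claim that
\begin{equation}\label{eq:rectangle}
 \int_Q\Sigma^2W^{-2\eps}\le C|Q|/\eps\qquad\text{for all }N\text{ and }Q\in\mathcal Q_N.
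\end{equation}
Consider the decreasing function $\theta(w)=w^{-2}\min\{1,w/W_Q\}^{2\eps}$. A rectangle $Q'\in\mathcal Q_{N'}$ contributes at most $c_{Q'}^2\theta(W_{Q'})|Q\cap Q'|$. Suppose $N'\le N$, and let $S_{N'}^2$ be the part of $S^2$ coming from the grids with index at most $N'$. On $Q'$ it depends on $t$ alone. Since $S_{N'}\le W\le CW_{Q'}$ on $E_{Q'}$, we have $S_{N'}\le CW_{Q'}$ on at least half of the $t$-side of $Q'$. If $Q'$ meets $Q$, this side is also the $t$-side of $Q\cap Q'$. So the contribution is at most $C\int_{Q\cap Q'}c_{Q'}^2\theta(S_{N'})$. Pointwise,
\[
 \sum_{N'\le N}(S_{N'}^2-S_{N'/2}^2)\,\theta(S_{N'})\le\int_0^W2w\theta(w)\D w=\frac1\eps+2\log\frac W{W_Q},
\]
and the logarithm has bounded mean over $Q$. For $N'>N$, use the grids with index at least $N'$ and exchange $t$ and $x$. This proves~\eqref{eq:rectangle}.

\emph{Step 4: the analytic family.} For complex $|z|\le1$ put $g^{(z)}=\sum_N\Pi_N(W_N^zg_N)$, so that $g^{(0)}=g$. By Step~1, the $N$th term is at most $Cc_QW_Q^{\re z}$ on $Q\in\mathcal Q_N$. Define the analytic function
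\[
 I(z)=\int W^{z-\eps}g^{(-z)}g^{(\eps-1)},\qquad|z|\le1/4.
\]
Apply Cauchy--Schwarz and~\eqref{eq:bilinear} with $\beta=1+2\eps-2\re z$. Since $W^{2\re z-1}\le W_Q^{2\re z-1}$ on $Q$, we obtain from~\eqref{eq:cQ} and~\eqref{eq:rectangle}
\[
 |I(z)|^2\le C\|W\|_1\sum_Q\frac{c_Q^2}{W_Q}\int_Q\Sigma^2W^{-2\eps}\le\frac C\eps .
\]
By the Schwarz lemma, $|I(\eps)-I(0)|\le C\sqrt\eps$.

On $Q\in\mathcal Q_N$ the second consequence in Step~1 gives
\[
 \Pi_Ng^{(-\eps)}-W_Q^{-\eps}g_N=\sum_{N'=N/2,\,N,\,2N}\Pi_N\Pi_{N'}\big((W_{N'}^{-\eps}-W_Q^{-\eps})g_{N'}\big)=O(\eps c_QW_Q^{-\eps}).
\]
Using~\eqref{eq:cQ}, $W_N\le W$, and $\int S_0^2/W\ge1/\|W\|_1$, we find
\[
 I(\eps)=\sum_N\int\big(\Pi_Ng^{(-\eps)}\big)W_N^{\eps-1}g_N\ge\int S_0^2/W-C\eps\ge c-C\eps .
\]
Fix $\eps$ small enough that $|I(0)|\ge c/2$. Since $W\ge|g|$, H\"older's inequality gives $|I(0)|\le\|g\|_1^{1-\eps}\|g^{(\eps-1)}\|_{1/\eps}$. The Littlewood--Paley inequality, the bound $\one_Q\le2M\one_{E_Q}$, and (a) give
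\[
 \|g^{(\eps-1)}\|_{1/\eps}\le C_\eps\|\Sigma\|_{1/\eps}\le C_\eps\|SW^{\eps-1}\|_{1/\eps}\le C_\eps .
\]
Hence $\|g\|_1$ is bounded below.
\end{proof}

\begin{corollary}\label{cor:bands}
Let $\Phi$ be a real Schwartz function on $\R$ with spectrum in $N_0\le|\xi|\le T$, and $\psi(t)=e^{it\Omega}\Phi$. Then
\[
 \frac1T\int_{T/4}^{3T/4}\Big\|\Big(\sum_N|\Delta_N^+\psi(t)|^2\Big)^{1/2}\Big\|_1\D t\le C[\Phi]_T .
\]
\end{corollary}

\begin{proof}
Let $\eta(t)$ be a fixed smooth function of $t/T$, supported in $(0,T)$ and equal to $1$ on $[T/4,3T/4]$. Let $\eta_N$ be its convolution with a real even Schwartz kernel of integral $1$, dilated to have spectrum in $|\tau|\le\gamma/(8N)$. Only $N\le2T$ matter. For them Taylor's formula and~\eqref{eq:block} give
\[
 |\eta_N-\eta|\le C(N/T)^2(1+|t|/T)^{-3},\qquad
 \|\Delta_N^2\psi(t)\|_1\le C\big((T+|t|)/N\big)^{1/2}[\Phi]_T .
\]
So $\sum_N\|(\eta_N-\eta)\Delta_N^2\psi\|_{L_1(\R^2)}\le CT[\Phi]_T$. The function $g=\sum\eta_N\Delta_N^2\psi$ satisfies the hypothesis of Lemma~\ref{lm:bands}, and both $\|g\|_1$ and $\sum_N\|\Delta_N^+(g-\eta\psi)\|_1$ are at most $CT[\Phi]_T$.
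\end{proof}

\section{Wave packets in a single band}\label{sec:packets}

Call a smooth real function $\varpi$ on $\R$ a \emph{convex phase} if $c\le\varpi''\le C$ and $|\varpi^{(j)}|\le C_j$ for $j\ge3$. Constants in this section depend only on these bounds. Put
\[
 k(x)=\frac2{\pi(1+x^2)^2},\qquad\hat k(\beta)=(1+|\beta|)e^{-|\beta|}.
\]

We first bound the amplitude of a packet by the mean of the \emph{square root} of the modulus of the wave. This is possible because, in the frame of the packet, convexity makes all time frequencies nonnegative. The self-improving step resembles the proof of the mean value inequality with small exponents in~\cite{FS2}.

\begin{lemma}\label{lm:pointwise}
Let $\mathfrak h$ be a convex phase with $\mathfrak h(0)=\mathfrak h'(0)=0$. Let $g(t,x)=\int\hat g(\theta)e^{i(x\theta+t\mathfrak h(\theta))}\D\theta$ with $\hat g\in C_c^\infty$. If $|q^{(j)}(\theta)|\le C_j(1+|\theta|)^3$ for $j\ge0$, then
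\[
 \Big|\int q(\theta)e^{-\theta^2/2}\hat g(\theta)\D\theta\Big|\le CI^2,\qquad
 I=\int_{-1}^1\int_\R|g(t,x)|^{1/2}k(x)\D x\D t .
\]
\end{lemma}

\begin{proof}
Replacing $\mathfrak h$ by a small multiple only shortens the time interval, so assume $0\le\mathfrak h\le\theta^2$. The function $g$ is entire in $t$. For $0<d\le1$, the derivatives of $e^{-d\mathfrak h}$ of orders up to eight have $L_1$ norms $O(d^{-1/2})$. The corresponding kernel is thus $O(d^{-1/2}(1+|x|)^{-8})$, and for complex $t$
\begin{equation}\label{eq:smoothing}
 \|k^2g(t+id,\cdot)\|_\infty\le Cd^{-1/2}\|k^2g(t,\cdot)\|_1 .
\end{equation}
For real $\sigma$ and $j=0,1,2$ put
\[
 g_j(\sigma,x)=k(x)^2\big|g\big(\tanh(\sigma+ij\pi/16),x\big)\big|,\qquad
 H=\sup_\sigma e^{-6|\sigma|}\|g_1(\sigma,\cdot)\|_1<\infty .
\]
For $j=0$ the complex time runs over $(-1,1)$. For $j=1,2$ it runs over circular arcs meeting this segment at its ends, at angles $\pi/8$ and $\pi/4$. The point of the upper arc with parameter $\sigma$ lies at height $d\asymp e^{-2|\sigma|}$ above a point of the lower arc with parameter $\sigma+O(1)$. By~\eqref{eq:smoothing}, $g_2\le CHe^{7|\sigma|}$.

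Let $\nu(\sigma)=8/(\pi\cosh8\sigma)$, a probability density. Subharmonicity in the strip of height $\pi/8$ gives $\log g_1\le\frac12\nu*\log g_0+\frac12\nu*\log g_2$, with convolution in $\sigma$. By Jensen's inequality,
\[
 g_1\le CH^{1/2}e^{7|\sigma|/2}\;\nu*g_0^{1/2}.
\]
Integrate in $x$ and substitute $t=\tanh\sigma'$ in the convolution. Since $\nu(\sigma-\sigma')\cosh^2\sigma'\le Ce^{2|\sigma|}$, we get $\|g_1(\sigma,\cdot)\|_1\le CH^{1/2}e^{11|\sigma|/2}I$. Therefore $H\le CI^2$.

Put $d_0=\tan(\pi/16)<1/4$. The integral to be estimated is the value at $x=0$ of the multiplier $qe^{-\theta^2/2+d_0\mathfrak h}$ applied to $g(id_0,\cdot)$. The kernel of this multiplier is $O(k^2)$, so the value is at most $C\|g_1(0,\cdot)\|_1\le CH$.
\end{proof}

Let $\varpi$ be a convex phase, and let $v(s,x)$ have spatial Fourier transform $\hat v(s,\xi)=e^{is\varpi(\xi)}\hat v_0(\xi)$, where $\hat v_0\in C_c^\infty$. Let $V\ge0$ be a nonzero function in $L_2(\R^2)$. For $y\ge1$ and $p\in[1/4,4]$, define the amplitude of the packet of width $\sqrt y$ and frequency $p$, and the mean of $V$ over its tube:
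\begin{align*}
 a(y,s,x,p)&=\frac1{2\pi}\int e^{-y(\xi-p)^2/2}\,\hat v(s,\xi)e^{i(\xi-p)x}\D\xi,\\
 U(y,s,x,p)&=\iint V\big(s+y\sigma,\ x-\varpi'(p)y\sigma+\sqrt y\,z\big)\,\tfrac12e^{-|\sigma|}k(z)\D\sigma\D z .
\end{align*}
If $(\tau,\eta)$ are the frequencies dual to $(s,x)$, then $V\mapsto U$ is the multiplier $\hat k(\beta)/(1+\alpha^2)$, where
\[
 \alpha=y(\tau-\varpi'(p)\eta),\qquad\beta=\sqrt y\,\eta .
\]
Put
\begin{equation}\label{eq:w}
 \mathfrak w(\tau,\eta)=\int_1^\infty\int_{1/4}^4\frac{\beta^2}{(1+|\alpha|)^2(1+|\beta|)^4}\,\frac{\D p\D y}{\sqrt y}.
\end{equation}
Fix a cutoff $0\le\zeta\le1$ with $\sqrt\zeta\in C_c^\infty(1/4,4)$ and $\zeta=1$ on $[1/2,2]$.

\begin{proposition}\label{prop:packets}
Let $L\ge4000$ and $V^2\ge|v|$ for $0\le s\le L$. Then at $y=L/4000$, with the convention $0/0=0$,
\begin{equation}\label{eq:packets}
 \int_{L/4}^{3L/4}\iint\frac{|a|^2}{U^2}\,\zeta(p)\sqrt y\D p\D x\D s
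 \le C\int_0^L\int_\R\frac{|v|^2}{V^2}\D x\D s+C\iint\mathfrak w|\hat V|^2\D\tau\D\eta .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: identities.} Put $\rho=|a|^2$ and
\[
 X=\sqrt y\,\partial_x,\qquad P=y^{-1/2}\partial_p,\qquad Y=y\partial_y,\qquad\Lambda=y(\partial_s-\varpi'(p)\partial_x).
\]
From the definition, $Ya=\frac12X^2a$ and $Pa=-iy^{-1/2}xa-iXa$. Consequently
\begin{gather*}
 X\rho=2\re(\bar aXa),\qquad P\rho=2\im(\bar aXa),\qquad Y\rho=\re(\bar aX^2a),\\
 X^2\rho=2|Xa|^2+2Y\rho,\qquad P^2\rho=2|Xa|^2-2Y\rho-2\rho .
\end{gather*}
Together with $(X\rho)^2+(P\rho)^2=4\rho|Xa|^2$, these formulas give
\begin{equation}\label{eq:flow}
 (Y+\tfrac12)\rho=\tfrac14(X^2-P^2)\rho,\qquad
 (Y+\tfrac12)\rho^2=-(X\rho)^2+(\tfrac38X^2-\tfrac18P^2)\rho^2 .
\end{equation}
Write $\theta=\sqrt y(\xi-p)$ and $\mathfrak h(\theta)=y[\varpi(\xi)-\varpi(p)-\varpi'(p)(\xi-p)]$. This is a convex phase, uniformly in $y\ge1$ and $p$. Define $b$ like $a$, with the extra factor $q(\theta)=i\sqrt y\,(\mathfrak h(\theta)-\frac12\varpi''(p)\theta^2)$ in the integral. Then $\Lambda a=iy\varpi(p)a-\frac i2\varpi''(p)X^2a+y^{-1/2}b$, whence
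\begin{equation}\label{eq:transport}
 \Lambda\rho=\tfrac12\varpi''(p)PX\rho+2y^{-1/2}\re(\bar ab).
\end{equation}

\emph{Step 2: negligible terms.} For $1\le y\le L/4000$, let $\mathrm d\pi=\sqrt y\D p\D x\D s$ on the region
\[
 1000y\le s\le L-1000y,\qquad x\in\R,\qquad1/4\le p\le4 .
\]
Call a function $Z$ \emph{negligible} if $\int_1^{L/4000}\big(\int|Z|^2\D\pi\big)\D y/y$ is bounded by a constant times the right side of~\eqref{eq:packets}. Below, $Z$ denotes a negligible function that may change from one occurrence to the next.

Define $\tilde U\le U$ like $U$, with $|v|^{1/2}\one_{\{0\le s\le L\}}$ in place of $V$. The factor $q$ above satisfies the hypothesis of Lemma~\ref{lm:pointwise}, by Taylor's formula. That lemma, applied in the coordinates $(\sigma,z)$ of the tube, gives on our region
\begin{equation}\label{eq:apriori}
 |a|+|Xa|+|X^2a|+|b|\le C\tilde U^2\le CU^2 .
\end{equation}
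By H\"older's inequality, $\tilde U^4/U^2$ is at most the tube mean of $|v|^2V^{-2}\one_{\{0\le s\le L\}}$. Since $\int_1^\infty y^{-3/2}\D y<\infty$,
\begin{equation}\label{eq:small}
 y^{-1/2}(|a|+|Xa|+|b|)/U\quad\text{is negligible.}
\end{equation}

By Plancherel's theorem and~\eqref{eq:w}, any multiplier bounded by $C|\beta|(1+|\alpha|)^{-1}(1+|\beta|)^{-2}$ also takes $V$ to a negligible function. On symbols, $X$ and $\Lambda$ act as multiplication by $i\beta$ and $i\alpha$, while $P=-\varpi''(p)\beta\partial_\alpha$ and $Y=\alpha\partial_\alpha+\frac12\beta\partial_\beta$. Let $U_1$ be obtained from $V$ by the multiplier $\hat k(\beta)/(1+\alpha^2)^2$. Direct differentiation, with $\hat k'(\beta)=-\beta e^{-|\beta|}$, shows that $XU$, $PU$, $PU_1$, $P\Lambda U_1$ are negligible, and that
\begin{equation}\label{eq:U}
 P^2U=XZ+y^{-1/2}Z,\qquad YU=2(U_1-U)+XZ,\qquad U_1-U=\Lambda^2U_1 .
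\end{equation}
The kernel of $U_1$ is $\frac14(1+|\sigma|)e^{-|\sigma|}k(z)$. Therefore
\begin{equation}\label{eq:U1}
 U_1\ge U/2,\qquad|\Lambda U_1|\le U_1 .
\end{equation}

\emph{Step 3: the functional.} For $0<\eps\le1$, to be chosen later, put
\[
 B(\rho,U)=\frac\rho{U^2}+\eps\frac{\rho^2}{U^6},\qquad
 E(y)=\int\zeta B(\rho,U)\D\pi,\qquad
 H_1=\frac{|X\rho|}{U^3},\qquad H_2=\frac{|a|\,|\Lambda U_1|}{U_1^2}.
\]
Subscripts of $B$ denote partial derivatives. By~\eqref{eq:apriori},
\begin{equation}\label{eq:B}
 B\le C|a|^2U^{-2},\quad|B_U|\le C|a|/U,\quad|B_{UU}|\le C,\quad|B_{U\rho}|\le CU^{-3},\quad|B_{UU\rho}|\le CU^{-4}.
\end{equation}
The same bounds hold for each summand of $B$, and with $U_1$ in place of $U$. Each integrand below is bounded by sums of products of two $L_2$ functions, which justifies the differentiations and integrations by parts. We have
\begin{equation}\label{eq:YE}
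 YE=\int\zeta\Big[U^{-2}(Y+\tfrac12)\rho+\eps U^{-6}(Y+\tfrac12)\rho^2+B_U\,YU\Big]\D\pi-1000\,y\,\mathcal B,
\end{equation}
where $\mathcal B$ is the sum of $\iint\zeta B\sqrt y\D p\D x$ over the two ends of the $s$-interval.

Substitute~\eqref{eq:flow} and~\eqref{eq:U} into~\eqref{eq:YE}. One term is $-\eps\int\zeta H_1^2\D\pi$. Integrate the terms containing $X^2\rho$ and $X^2\rho^2$ by parts once; this leaves integrands $O(\zeta H_1|XU|)$. Integrate those containing $P^2\rho$ and $P^2\rho^2$ by parts twice. For each summand of $B$ this produces integrands of the form
\[
 \zeta B_{UU}(PU)^2,\qquad y^{-1/2}\zeta'B_UPU,\qquad y^{-1}\zeta''B,\qquad y^{-1/2}\zeta B_UZ,\qquad\zeta B_UXZ .
\]
The first four are $O(Z^2)$ by~\eqref{eq:small} and~\eqref{eq:B}. The fifth type also arises from $YU$. After an integration by parts it becomes $-\zeta Z(B_{U\rho}X\rho+B_{UU}XU)=O(\zeta H_1|Z|+Z^2)$.

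\emph{Step 4: averaging along the tube.} The only term left is $2\int\zeta B_U(\rho,U)(U_1-U)\D\pi$. Since $B$ is convex in $U$, it is at most
\[
 2\int\zeta B_U(\rho,U_1)\,\Lambda^2U_1\D\pi .
\]
For the rest of this step, derivatives of $B$ are evaluated at $(\rho,U_1)$. Integrate by parts in $\Lambda$. By~\eqref{eq:U1}, $2|B_U\Lambda U_1|\le12B(\rho,U_1)\le768B(\rho,U)$, so the boundary terms are absorbed by $-1000y\mathcal B$. The interior terms are
\[
 -2\int\zeta B_{UU}(\Lambda U_1)^2\D\pi-2\int\zeta B_{U\rho}\,\Lambda U_1\,\Lambda\rho\D\pi .
\]
The first is at most $-12\int\zeta H_2^2\D\pi$. In the second, use~\eqref{eq:transport}. The part containing $b$ has integrand $O(\zeta H_2|Z|)$, by~\eqref{eq:small}. The other part equals
\[
 \int X\rho\cdot P\big(\zeta\varpi''B_{U\rho}\,\Lambda U_1\big)\D\pi .
\]
If $P$ falls on $\zeta\varpi''$, we get $O(\sqrt\zeta H_2|Z|)$, using $|X\rho|\le2|a||Xa|$ and~\eqref{eq:small}. If it falls on $U_1$ or on $\Lambda U_1$, we get $O(\zeta H_1|Z|)$, using~\eqref{eq:U1} and~\eqref{eq:B}. If it falls on $\rho$, we get $O(\eps\zeta H_1H_2)$, because $B_{U\rho\rho}=-12\eps U_1^{-7}$ and $|P\rho|\le C|a|U_1^2$.

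\emph{Step 5: conclusion.} Altogether, with $C$ independent of $\eps$,
\[
 YE\le\int\Big[-\eps\zeta H_1^2-12\zeta H_2^2+C\eps\zeta H_1H_2+C\sqrt\zeta\,(H_1+H_2)|Z|+CZ^2\Big]\D\pi .
\]
Fix $\eps$ so small that the first three terms form a negative definite quadratic form in $\sqrt\zeta H_1$ and $\sqrt\zeta H_2$. Then $YE\le C\int Z^2\D\pi$. By Step~2, $E(1)\le C\int_0^L\int|v|^2V^{-2}$. Integration against $\mathrm dy/y$ proves~\eqref{eq:packets}.
\end{proof}

\section{Lower estimate of the support function}\label{sec:lower}

\begin{proposition}\label{prop:main}
Every real trigonometric polynomial $\Phi$ satisfies $\|\Phi\|_1\le C\sqrt{\log T}\,[\Phi]_T$.
\end{proposition}

\begin{proof}
We first prove the inequality on $\R$, for a nonzero real Schwartz function $\Phi$ with spectrum in $N_0\le|\xi|\le10^{-5}T$.

\emph{Step 1: summation over the bands.} Put $\psi=e^{it\Omega}\Phi$ and
\[
 V=\Big(\sum_N|\Delta_N^+\psi|^2\Big)^{1/4}\one_{\{T/4\le t\le3T/4\}}.
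\]
By Corollary~\ref{cor:bands}, $\|V\|_2^2\le CT[\Phi]_T$. For each $N$ with $\Delta_N\Phi\ne0$, apply Proposition~\ref{prop:packets} to $\Delta_N^+\psi$ and $V$ in the variables $((t-T/4)/N,\,Nx)$. This change of variables preserves area. Here $L=T/(2N)$, and $y=y_N=T/(8000N)\ge1$. The phase is $\varpi(\xi)=N\omega(N\xi)$ on $[1/4,4]$, extended to a convex phase with bounds independent of $N$. Let $\mathfrak w_N$ be the corresponding weight~\eqref{eq:w}. We claim that
\begin{equation}\label{eq:sumw}
 \sum_N\mathfrak w_N(N\tau,\eta/N)\le C.
\end{equation}
Integrating~\eqref{eq:w} first in $p$ gives $\mathfrak w_N\le C\int|\beta|(1+|\beta|)^{-4}\D y/y\le C$. Moreover, $|\varpi'|\asymp1$ on $[1/4,4]$. So, except for boundedly many $N$, the arguments $\tau'=N\tau$ and $\eta'=\eta/N$ satisfy $|\tau'-\varpi'(p)\eta'|\ge c|\eta'|$ for all $p$. In that case
\[
 \mathfrak w_N(\tau',\eta')\le C\int_1^\infty\frac{\sqrt y\,\eta'^2\D y}{(1+y|\eta'|)^2(1+|\eta'|)^4}\le\frac{C|\eta'|^{1/2}}{(1+|\eta'|)^4},
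\]
which has a bounded sum over dyadic $N$. This proves~\eqref{eq:sumw}.

Return to the variables $(t,x)$. Let $\Gamma=\Gamma_{N,p}$ be the multiplier $\exp(-y_N(\xi/N-p)^2/4)$, so that $|a|=|\Gamma^2\Delta_N^+\psi|$. Write $\int\cdots\D\varsigma$ for $\sum_N\int\cdots\zeta(p)\sqrt{y_N}\D p$. Since $\sum_N|\Delta_N^+\psi|^2V^{-2}=V^2$ for $T/4\le t\le3T/4$, summing~\eqref{eq:packets} gives
\begin{equation}\label{eq:allbands}
 \frac1T\int_{3T/8}^{5T/8}\iint\frac{|\Gamma^2\Delta_N^+\psi|^2}{U^2}\D x\D\varsigma\D t\le C[\Phi]_T .
\end{equation}

\emph{Step 2: duality.} Let $g$ be real and compactly supported, with $|g|\le1$. The function $\int\zeta(p)e^{-y_N(\xi-p)^2}\sqrt{y_N}\D p$ is bounded below on $[1/2,2]$ and has bounded derivatives, uniformly in $N$. Divide the Fourier transform of $\Delta_N^+g$ by its value at $\xi/N$, and call the result $g_N$. By Plancherel's theorem, for every $t$,
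\begin{equation}\label{eq:pair}
 \int\Phi g\D x=2\re\iint\Gamma^2\Delta_N^+\psi(t)\;\overline{\Gamma^2e^{it\Omega}g_N}\D x\D\varsigma .
\end{equation}
Put $k_r(x)=r^{-1}k(x/r)$. We have the standard Carleson estimate
\begin{equation}\label{eq:carleson}
 \sum_{N\ge1/\ell}k_\ell*|g_N|^2\le C,\qquad\ell>0.
\end{equation}
Indeed, it is enough to show $\sum_{N\ge1/\ell}\int_I|g_N|^2\le C\ell$ for intervals $I$ of length $\ell$. Use Plancherel's theorem for the part of $g$ on $3I$, and the decay of the kernels for the rest.

Let $r_N=\sqrt{y_N}/N\ge1/N$. Label the tubes by $z=(N,p,q)$, $q\in\R$, and put
\[
 K_z(t,x)=k_{r_N}\big(x+t\omega'(Np)-q\big),\qquad
 \mathrm d\nu(z)=\big(k_{r_N}*|\Gamma g_N|^2\big)(q)\D q\D\varsigma .
\]
Let $(\cdot,\cdot)$ be the scalar product of $L_2([0,T]\times\R,\ \mathrm dt\D x/T)$. For $0\le t\le T$ and $q=x+t\omega'(Np)$,
\[
 U(t,x)\le C\,(V,K_z),\qquad|\Gamma^2e^{it\Omega}g_N(x)|^2\le C\big(k_{r_N}*|\Gamma g_N|^2\big)(q).
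\]
The first bound holds because $Ny_N\asymp T$. For the same reason the kernel of $\Gamma e^{it\Omega}$, formed with the extended phase, is $O\big(k_{r_N}(x+t\omega'(Np))\big)$, which gives the second. Average~\eqref{eq:pair} over $3T/8\le t\le5T/8$, and apply Cauchy--Schwarz with~\eqref{eq:allbands}. Then Schur's test yields
\begin{equation}\label{eq:schur}
 \Big|\int\Phi g\D x\Big|^2\le C[\Phi]_T\int(V,K_z)^2\D\nu(z)\le C[\Phi]_T\,(V,V)\,\sup_z\int(K_z,K_{z'})\D\nu(z').
\end{equation}

\emph{Step 3: overlap of tubes.} This is C\'ordoba's argument~\cite{Cor}. Since $k_r*k_{r'}\le Ck_{r+r'}$, integration in $t$ gives
\[
 (K_z,K_{z'})\le Ck_\ell(q-q'),
\]
where $\ell$ is the least power of two exceeding $r_N+r_{N'}+T|\omega'(Np)-\omega'(N'p')|$. We have $1/T\le\ell\le CT$, so $\ell$ takes $O(\log T)$ values. By Plancherel's theorem in $p$, $\int|\Gamma g_N|^2\sqrt{y_N}\D p\le Ck_{r_N}*|g_N|^2$. For given $\ell$ only the bands with $1/N'\le r_{N'}\le\ell$ occur. By~\eqref{eq:carleson}, each value of $\ell$ thus contributes $O(1)$ to the last integral in~\eqref{eq:schur}. As $(V,V)\le C[\Phi]_T$, the inequality on $\R$ follows by taking the supremum over $g$.

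\emph{Step 4: the circle.} Split a trigonometric polynomial into three parts. The middle part is $\sum\Delta_N^2\Phi$ over $2N_0\le N\le10^{-5}T/2$, the high part is the sum over larger $N$, and the low part is the rest. These three operators commute with $\Omega$ and are bounded on $L_1$ uniformly in $T$. So we may treat each part separately.

The low part has boundedly many coefficients, each at most $[\Phi]_T$ in modulus. For the high part,~\eqref{eq:block} gives $\|\Phi\|_1\le C\|e^{it\Omega}\Phi\|_1$ when $0\le t\le T$. For the middle part, apply the inequality on $\R$ to $\Phi(x)w(\eps x)$, where $w\ne0$ is real and $\hat w\in C_c^\infty$. As $\eps\to0$,
\[
 \eps\big\|e^{it\Omega}\big(\Phi\,w(\eps\,\cdot)\big)\big\|_{L_1(\R)}\to\frac{\|w\|_1}{2\pi}\|e^{it\Omega}\Phi\|_{L_1(\SI)}
\]
uniformly for $0\le t\le T$. This gives the inequality on $\SI$.
\end{proof}

\section{Estimates of the reach time}\label{sec:time}

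By~\eqref{eq:mu0} and Proposition~\ref{prop:main},
\begin{equation}\label{eq:cost}
 \mu_T^0(F)\le C\sqrt{\log T}\,\|F\|_\infty .
\end{equation}
It remains to account for the mean displacement $f$.

\begin{lemma}\label{lm:controls}
Let $u(T-s)=\sum_jb_j(s/T)e^{-i\beta_js}$ be a real finite sum, with fixed $b_j\in C_c^\infty(0,1)$ and $\beta_j\in\R$. Then the scaled end point $(F_T,f_T)$ of this control converges in $L_\infty\times\R$, at the rate $O(T^{-2})$, to a state $(F_\infty,f_\infty)$ for which $J^*F_\infty$ is a trigonometric polynomial.
\end{lemma}

\begin{proof}
By~\eqref{eq:duality},
\[
 \int J^*F_T\,e^{inx}\D x=\sum_j\int_0^1b_j(\tau)e^{i(\lambda_n-\beta_j)T\tau}\D\tau,\qquad
 2\pi f_T=\sum_j\int_0^1\tau b_j(\tau)e^{-i\beta_jT\tau}\D\tau .
\]
The finitely many terms with zero exponent do not depend on $T$. The others are $O(T^{-2}(1+n^2)^{-1})$ and $O(T^{-2})$ respectively, by two integrations by parts.
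\end{proof}

Take $u(T-s)=b(s/T)$ with $\int b=0$ and $\int\tau b=2\pi$. The limit state is $(0,1)$. By~\eqref{eq:cost}, the error $F_T$ can be removed by an additional control of size $o(1)$, which changes $f_T$ by $o(1)$. Hence $\mu_T(0,1)\le C$. Also, $|f|\le\mu_T(F,f)$ by~\eqref{eq:duality}. It follows that
\begin{equation}\label{eq:f}
 \mu_T(F,f)\le C\big(\mu_T^0(F)+|f|\big).
\end{equation}

\begin{theorem}\label{thm:time}
Let $m$ be smooth, positive, even and nonconstant. There are $c,C,R_0>0$ such that every state with $\|F\|_\infty=R\ge R_0$ satisfies
\[
 c\big(R^{4/5}+|f|^{1/2}\big)\le T(F,f)\le C\big(R\sqrt{\log R}+|f|^{1/2}\big).
\]
Both bounds are sharp: for all $R\ge R_0$,
\[
 \inf_{\|F\|_\infty=R}T(F,0)\le CR^{4/5},\qquad
 \sup_{\|F\|_\infty=R}T(F,0)\ge cR\sqrt{\log R}.
\]
\end{theorem}

\begin{proof}
A state belongs to $D(T)$ exactly when $\mu_T(F/T,f/T^2)\le1$. So the upper estimate follows from~\eqref{eq:cost} and~\eqref{eq:f}.

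By~\eqref{eq:support}, Lemma~\ref{lm:J} and Proposition~\ref{prop:fast}, the supremum of the amplitudes in $D(T)$ is $\asymp T^{5/4}$. Also $|f|\le T^2$ on $D(T)$. This gives the lower estimate. If $(F,f)\in D(T)$, then $(F/C,0)\in D(T)$ by~\eqref{eq:f}. Taking $T$ to be a large multiple of $R^{4/5}$ proves the statement about the infimum.

Finally, let $F$ be the positive multiple of $(J^*)^{-1}\Phi_T$ that has amplitude $R$, with $\Phi_T$ from Proposition~\ref{prop:slow}. Testing~\eqref{eq:mu0} with $\Phi_T$ gives $\mu_T^0(F/T)\ge cR\sqrt{\log T}/T$. This exceeds $1$ when $T$ is a small multiple of $R\sqrt{\log R}$.
\end{proof}

\section{Limit reachable set \texorpdfstring{$D_\infty$}{}}\label{sec:limitset}

Let $\mathcal M$ denote the mean value of an almost periodic function. Divide $[0,T]$ into many equal parts and freeze $s/T$ on each of them in~\eqref{eq:support}. This shows that, for every real trigonometric polynomial $\Phi$ and every $\phi$,
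\begin{equation}\label{eq:sinfty}
 \lim_{T\to\infty}s_T(\Phi,\phi)=s_\infty(\Phi,\phi):=\int_0^1\mathcal M|\Psi+\phi\tau|\D\tau .
\end{equation}
By Lemmas~\ref{lm:J} and~\ref{lm:low}, $\mathcal M|\Psi|\asymp\|\Phi\|_2$. Applying this to $\Phi+\phi\tau$, we get $s_\infty(\Phi,\phi)\asymp\|\Phi\|_2+|\phi|$. Therefore
\[
 D_\infty=\big\{(F,f)\in L_2(\SI)\times\R:\ \langle(F,f),(\Phi,\phi)\rangle\le s_\infty(\Phi,\phi)\ \text{ for all }(\Phi,\phi)\big\}
\]
is the unit ball of a norm $\mu_\infty(F,f)\asymp\|F\|_2+|f|$. For the homogeneous string, by contrast, the limit set is bounded in $L_\infty\times\R$~\cite{LO}.

Let $\osc(F,r)=\sup_{|x-x'|\le r}|F(x)-F(x')|$, and let $\mathcal C$ be the space of continuous $F$ with
\[
 \osc(F,r)=o\big(|\log r|^{-1/2}\big)\qquad\text{as }r\to0.
\]
By Lemma~\ref{lm:J}, $G-F$ is H\"older continuous. So $F\in\mathcal C$ if and only if $G\in\mathcal C$, and the same is true with $O$ in place of $o$.

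\begin{proposition}\label{prop:convergence}
If $F\in\mathcal C$ and $f\in\R$, then $\mu_T(F,f)\to\mu_\infty(F,f)$ as $T\to\infty$.
\end{proposition}

\begin{proof}
The inequality $\liminf\mu_T\ge\mu_\infty$ follows from~\eqref{eq:sinfty}. Put $\bar\mu=\limsup\mu_T$. Let $\mathcal V_T$ be the de la Vall\'ee Poussin operator whose degree is comparable to $T^{1/3}$ and does not exceed it. Lemma~\ref{lm:low}, Proposition~\ref{prop:main} and Jackson's inequality give
\[
 \int G\Phi=\int G\,\mathcal V_T\Phi+\int(G-\mathcal V_TG)\Phi\le C\Big(\|G\|_2+\sqrt{\log T}\,\osc(G,T^{-1/3})\Big)[\Phi]_T .
\]
By~\eqref{eq:mu0} and~\eqref{eq:f}, $\bar\mu(F,f)\le C(\|F\|_2+|f|)$ on $\mathcal C\times\R$. So $\bar\mu$ extends by continuity to an equivalent norm on $L_2\times\R$, whose closed unit ball $\bar D$ is contained in $D_\infty$.

To prove equality, it suffices to show that the support function of $\bar D$ is at least $s_\infty$ at each $(\Phi,\phi)$ with $\Phi$ a trigonometric polynomial. Given $\eps>0$, choose a real polynomial $Q$ with $|Q(x)|\le1$ and $xQ(x)\ge|x|-\eps$ for $|x|\le\sup|\Psi|+|\phi|$. Choose $b\in C_c^\infty(0,1)$ with $0\le b\le1$ and $\int b\ge1-\eps$. The control
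\[
 u(T-s)=b(s/T)\,Q\big(\Psi(s)+\phi s/T\big)
\]
is admissible and has the form required in Lemma~\ref{lm:controls}. Its limit state has $F_\infty\in\mathcal C$. By~\eqref{eq:cost} and~\eqref{eq:f}, $\mu_T(F_\infty,f_\infty)\le1+O(T^{-2}\sqrt{\log T})$, so this state lies in $\bar D$. By~\eqref{eq:duality}, its pairing with $(\Phi,\phi)$ is at least $s_\infty(\Phi,\phi)-\eps(1+\sup|\Psi|+|\phi|)$. Let $\eps\to0$.
\end{proof}

\section{Approximate reach time}\label{sec:approx}

The time predicted by the limit set, called the asymptotic Bellman function in~\cite{LO}, is
\[
 \T(F,f)=\inf\{\tau>0:C(\tau)(F,f)\in D_\infty\}\asymp\|F\|_2+|f|^{1/2}.
\]

\begin{theorem}\label{thm:limit}
Let $m$ be smooth, positive, even and nonconstant.
\begin{enumerate}
\item[(i)] If $\osc(F,r)=o(|\log r|^{-1/2})$ as $r\to0$, then for every $f\in\R$
\[
 \lim_{R\to\infty}T(RF,R^2f)/R=\T(F,f).
\]
\item[(ii)] There is $F$ with $\osc(F,r)=O(|\log r|^{-1/2})$ and $\limsup_{R\to\infty}T(RF,0)/R>\T(F,0)$.
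\item[(iii)] For all $F$ in a residual subset of $C(\SI)$, we have $\limsup_{R\to\infty}T(RF,0)/R=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The support function of $C(\tau)^{-1}D_\infty$ is $\int_0^\tau\mathcal M|\Psi+\phi\sigma|\D\sigma$. Between any two values of $\tau$ it increases by at least a positive multiple of $\|\Phi\|_2+|\phi|$. So each of these sets lies in the interior of the later ones. Hence $\mu_\infty(C(\tau)(F,f))$ is greater than $1$ for $\tau<\T(F,f)$ and less than $1$ for $\tau>\T(F,f)$. Now $(RF,R^2f)\in D(R\tau)$ exactly when $\mu_{R\tau}(C(\tau)(F,f))\le1$. The claim follows from Proposition~\ref{prop:convergence} and the monotonicity of $D(T)$.

For the other two statements, let $F\ne0$ be bounded and put $R=2T/\mu_T(F,0)$. Then $(RF,0)\notin D(T)$, and $R\to\infty$ as $T\to\infty$ by~\eqref{eq:cost} and~\eqref{eq:f}. Using~\eqref{eq:mu0} and Proposition~\ref{prop:slow}, we obtain
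\begin{equation}\label{eq:limsup}
 \limsup_{R\to\infty}\frac{T(RF,0)}R\ge\frac12\limsup_{T\to\infty}\mu_T(F,0)\ge c\limsup_{T\to\infty}\sqrt{\log T}\,\Big|\int G\Phi_T\D x\Big| .
\end{equation}

(ii) Put $T_j=\exp(4^j)$, $G=\sum_{j\ge j_0}2^{-j}\Phi_{T_j}$, and $F=(J^*)^{-1}G$. For $1/T_{j+1}<r\le1/T_j$, Bernstein's inequality gives
\[
 \osc(G,r)\le Cr\sqrt{T_j}+C2^{-j}\le C|\log r|^{-1/2}.
\]
For large $j_0$ the spectra of the summands are disjoint. So the right side of~\eqref{eq:limsup} is at least a positive constant independent of $j_0$. On the other hand, $\T(F,0)\le C2^{-j_0}$. Take $j_0$ large.

(iii) We have $\|J\Phi_T\|_1\ge c\|\Phi_T\|_2^2/\|\Phi_T\|_\infty\ge c$. So the functionals $F\mapsto\sqrt{\log T}\int F\,J\Phi_T\D x$, with $T$ a large integer, have unbounded norms on $C(\SI)$. By the Banach--Steinhaus theorem, the right side of~\eqref{eq:limsup} is infinite on a residual set.
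\end{proof}

\begin{remark}
In case (i) the limit set also identifies the optimal controls in the mean. Suppose $(F,f)\ne0$, and let a nonzero $(\Phi,\phi)\in L_2\times\R$ support $D_\infty$ at $C(\T)(F,f)$. Put $\Theta(s)=\Psi(s)+\phi s/T$. Let admissible controls $u$ reach $(RF,R^2f)$ in times $T\sim R\,\T(F,f)$. By Lemma~\ref{lm:J}, formulas~\eqref{eq:duality} and~\eqref{eq:sinfty} extend to $\Phi\in L_2$, and they give
\[
 \frac1T\int_0^T|\Theta(s)|\,\big|u(T-s)-\sign\Theta(s)\big|\D s\to0\qquad\text{as }R\to\infty .
\]
\end{remark}

\end{document}
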